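\documentclass[12pt,draftclsnofoot,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{objective*}{Objective}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mb}{\mathbf}
\newcommand{\ux}{\mb{x}}
\newcommand{\uz}{\mb{z}}
\newcommand{\uw}{\mb{w}}
\newcommand{\uu}{\mb{u}}
\newcommand{\uv}{\mb{v}}
\newcommand{\uf}{\mb{f}}
\newcommand{\up}{\mb{p}}
\newcommand{\um}{\mb{m}}
\newcommand{\ut}{\mb{t}}
\newcommand{\uG}{\mb{G}}
\newcommand{\uB}{\mb{B}}
\newcommand{\uH}{\mb{H}}
\newcommand{\uth}{\bm{\theta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
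\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Polynomial-Time Holonomic Gradient Method with Normwise Relative Accuracy for Every Fixed Solution of a Pfaffian System over the Algebraic Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The holonomic gradient method (HGM) evaluates a function of several variables by integrating a Pfaffian system from an initial value. It is reliable when the system is \emph{stabile}, i.e., when no other solution outgrows the target, and it slows down as the arguments grow. We remove both limitations for every fixed target. Consider an integrable system whose coefficients are rational functions over the algebraic numbers, and a nonzero branch of a solution on a connected semialgebraic set that avoids the singularities. We prove that this branch can be evaluated at any $L$-bit point, with normwise relative error $2^{-b}$, in $O((L+b)^6)$ bit operations, given $b+O(L+\log b)$ bits of one initial vector. The system need not be stabile, and the exponent depends on neither its rank nor the number of variables. The program and the constants depend on the target, through finite data that we show to exist but do not construct. The method combines the Kedlaya--Mochizuki normal form with a regularized least-squares problem on a tree of paths. As an application, for fixed antenna numbers, both tails of the largest eigenvalue of a complex noncentral Wishart matrix with arbitrary mean and positive definite covariance can be computed to relative accuracy in time polynomial in $L+b$.
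\end{abstract}

\section{Introduction}

\subsection{Background and Model}

Many distribution functions and normalizing constants are holonomic: they satisfy a linear ordinary differential equation (LODE) with polynomial coefficients in each variable. The holonomic gradient method (HGM) \cite{nakayama,hashiguchi} collects such a function and some of its derivatives in a vector, derives a first-order Pfaffian system for that vector, and integrates the system from a point where the vector is known.

One example is the outage probability of maximal-ratio combining (MRC) in a multiple-input multiple-output (MIMO) link. Under Rician fading, it is the cumulative distribution function (CDF) of the largest eigenvalue of a noncentral Wishart matrix \cite{kang}. The arguments can be very large, because they grow with the Rician $K$-factor. The probabilities of interest can be very small, so that relative accuracy matters.

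\subsection{Previous Work and Its Limitations}

Danufane, Ohara, Takayama, and Siriteanu \cite{dots} applied HGM to this CDF for uncorrelated fading and met two obstacles. First, one of their LODEs has a solution that outgrows the target, so errors in the initial value eventually dominate the result. They called a LODE \emph{stabile} when this does not happen. Second, even with a stabile LODE and heuristically chosen exponential gauge transformations, integration to arguments near $10^8$ took hours. They stated without proof that gauge transformations can always produce a stabile system of lower dimension \cite[Thm.~7]{dots}. Remark~\ref{rem:airy} below shows that rational gauge transformations cannot do so.

Takayama, Yaguchi, and Zhang \cite{tyz} compared solvers for HGM problems that are not stabile. They proposed a heuristic ``defusing'' projection and a regularized least-squares method that uses values of the target at several points. Computing subdominant solutions from boundary value problems is classical \cite{olver}. Phase-function solvers such as \cite{hu} have an observed cost independent of frequency for nondegenerate systems. They still need additional information about the target when the initial value problem is ill-conditioned.

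For a fixed holonomic function of \emph{one} variable, the theory is well developed. Evaluation at a fixed point takes quasi-linear time in the precision \cite{chudnovsky,vdh99}. Van der Hoeven treated irregular singularities \cite{vdh07} and uniformity in the argument \cite{vdh16}; see \cite{lmr} for recent work on Stokes multipliers. These results do not settle the case of several variables. Restriction to a line through the evaluation point yields a LODE that changes with the point, and its turning points and Stokes data change with it. We know of no earlier polynomial-time bound with relative accuracy for general holonomic functions of several unbounded variables.

\subsection{Contribution: Reliable HGM Without a Stabile System}

Throughout, the target is a \emph{fixed} nonzero branch $\uf$, on a connected semialgebraic set, of a solution of a Pfaffian system over $\Qb$. Our results are as follows.
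\begin{enumerate}
\item On each of finitely many pieces of its domain, $\uf$ is a sum of terms that lie in subsystems which are stabile up to a polynomial factor (Theorem~\ref{th:stabile}). This gives a form of \cite[Thm.~7]{dots} that holds in any number of variables.
\item The vector $\uf(\ux)$ can be computed with normwise relative error $2^{-b}$ in $O((L+b)^6)$ bit operations, where $L$ is the bit length of $\ux$, from $b+O(L+\log b)$ bits of one initial vector (Theorem~\ref{th:main}). This is the main result. Direct integration can require exponentially many bits in $L$.
\item Given their initial values, fixed scalar holonomic functions, normalizing constants, and oscillatory integrals can be evaluated at the same cost (Corollaries~\ref{cor:scalar} and~\ref{cor:integral}). For a general scalar function, the error is relative to its maximum on an arbitrarily small polydisc.
\item For fixed antenna numbers and any nondegenerate Gaussian fading, the MRC outage probability and its complement can be computed to relative accuracy in polynomial time (Theorem~\ref{th:mrc}). Here, no initial value has to be supplied.
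\end{enumerate}

We rely on the normal form of Kedlaya and Mochizuki, stated as Theorem~\ref{th:KM}. That theorem does not itself provide values: its gauge transformation is transcendental, with asymptotic series that generally diverge. We show that this transformation never has to be computed. Its existence makes a certain least-squares problem, posed on a tree with six leaves, determine the target accurately. The exponential scaling follows the idea of \cite{dots}, and the use of regularized least squares follows \cite{tyz}. The paths are of the kind used in asymptotic existence proofs \cite{majima,hien}.

\subsection{Notation}
\begin{itemize}
\item Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\ii=\sqrt{-1}$. The field of algebraic numbers is $\Qb\subset\C$.
\item Semialgebraic sets and maps are defined over $\Q$, in terms of real and imaginary parts.
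\item An input point has coordinates in $\Q(\ii)$. Its bit length $L$ counts all numerators and denominators. The requested number of bits is $b\ge2$.
\item The letter $C$ and the symbol $O(\cdot)$ denote constants that may depend on the target, but not on the input point or on $b$. The value of $C$ may change between occurrences.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} states the problem, and Section~\ref{sec:normal} describes the normal form. Section~\ref{sec:stabile} finds the paths and the stabile subsystems. Section~\ref{sec:hgm} gives the algorithm and the main theorem. Section~\ref{sec:app} presents the applications. The longer proofs are in the appendices.

\section{Pfaffian Model and Stabile LODEs}\label{sec:model}

Consider the system
\begin{equation}\label{eq:pfaff}
\frac{\partial}{\partial x_i}\uf=\mb{P}_i(\ux)\uf,\qquad i=1,\dots,k,
\end{equation}
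where the $\mb{P}_i$ are $r\times r$ matrices over $\Qb(\ux)$. We assume that it is integrable:
\[
\partial_j\mb{P}_i+\mb{P}_i\mb{P}_j=\partial_i\mb{P}_j+\mb{P}_j\mb{P}_i .
\]
Let $q\in\Qb[\ux]$ be a common denominator of the $\mb{P}_i$, and let $\cU=\{\ux\in\C^k:q(\ux)\ne0\}$.

\begin{definition}
Let $\Omega\subset\cU$ be a connected semialgebraic set. A \emph{branch} on $\Omega$ is a function $\uf:\Omega\to\C^r$ that is locally the restriction of a solution of~\eqref{eq:pfaff}. Its \emph{initial vector} is $\uf(\ux_*)$, where $\ux_*\in\Omega$ is a fixed point with algebraic coordinates.
\end{definition}

The set $\Omega$ may be real or unbounded, and it may come arbitrarily close to the singularities. A nonzero branch vanishes nowhere as a vector. Its norm can be as large as $\exp(2^{CL})$ or as small as $\exp(-2^{CL})$, so the exponent must be stored separately.

\begin{objective*}
Given $\ux\in\Omega\cap\Q(\ii)^k$ and $b$, compute $\sigma\in\Q(\ii)$ and $\uv\in\Q(\ii)^r$ such that
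\begin{equation}\label{eq:goal}
\|e^{\sigma}\uv-\uf(\ux)\|\le2^{-b}\|\uf(\ux)\|.
\end{equation}
\end{objective*}

Following \cite{dots}, a LODE is \emph{stabile} for a solution if no other solution grows faster as the variable tends to infinity. For some targets, no choice of rational LODE achieves this.

\begin{remark}\label{rem:airy}
Suppose that the Airy function $\operatorname{Ai}$ is the first component of a solution of a LODE system with rational coefficients. The first components of all solutions form the solution space of a scalar operator with rational coefficients. Divide this operator on the right by $\partial^2-x$. The remainder has order at most one and annihilates $\operatorname{Ai}$. It must vanish, because $\operatorname{Ai}$ has infinitely many zeros and so $\operatorname{Ai}'/\operatorname{Ai}$ is not rational.

Hence $\operatorname{Bi}$ is also a first component, and $\operatorname{Bi}(x)/\operatorname{Ai}(x)\sim2\exp(\frac43x^{3/2})$. Direct integration of any such system therefore needs on the order of $x^{3/2}$ bits of the initial vector, which is exponential in the bit length of an integer $x$.
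\end{remark}

\section{Normal Form of a Pfaffian System Near Its Singularities}\label{sec:normal}

The following known theorem is our starting point. The existence of $X$ with properties (a) and (b) is due to Kedlaya \cite[Thm.~8.1.3]{ked2}, \cite{ked3}, who allows any base field of characteristic zero, and to Mochizuki \cite[Thm.~16.2.1]{mochizuki}. Property (c) is the Hukuhara--Turrittin theorem in several variables \cite{majima}, \cite[Ch.~12]{sabbah}, \cite[Appendix]{hien}, \cite{mochizuki}. We absorb the regular singular factors into $\uG$.

\begin{theorem}\label{th:KM}
There are a smooth complete variety $X$ and a birational morphism $\pi:X\to\mathbb{P}^k$, both defined over $\Qb$, such that $D=X\setminus\pi^{-1}(\cU)$ is a divisor with simple normal crossings and the following holds at every complex point of $X$.

Let $l\ge0$ components of $D$ pass through the point. Choose rational functions $y_1,\dots,y_k$ over $\Qb$ that are local coordinates there, with $D=\{y_1\cdots y_l=0\}$. For a suitable integer $p\ge1$, put $y_i=z_i^p$ for $i\le l$ and $y_i=z_i$ for $i>l$. The point becomes $\uz=(\mb{0},\mb{a})$. Then there are meromorphic germs $\varphi_1,\dots,\varphi_r$, with poles only on $z_1\cdots z_l=0$, with these properties.
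\begin{enumerate}
\item[(a)] Over the formal power series at $(\mb{0},\mb{a})$, with $z_1,\dots,z_l$ inverted, the pulled-back system is a direct sum of regular singular systems twisted by the factors $e^{\varphi_j}$.
\item[(b)] Each $\varphi_i-\varphi_j$ is either holomorphic or a nonvanishing holomorphic function times $z_1^{-m_1}\cdots z_l^{-m_l}$, with $\um\in\mathbb{N}^l\setminus\{\mb{0}\}$.
\item[(c)] Every direction of approach $(\arg z_1,\dots,\arg z_l)$ has an open multisector around it on which the system has a fundamental matrix
\begin{equation}\label{eq:fund}
\uG\,e^{\bm{\Phi}},\qquad\bm{\Phi}=\operatorname{diag}(\varphi_1,\dots,\varphi_r),
\end{equation}
where $\uG$ is holomorphic and $\|\uG\|+\|\uG^{-1}\|\le C|z_1\cdots z_l|^{-C}$.
\end{enumerate}
\end{theorem}

We replace each $\varphi_j$ by its polar part, i.e., by the terms of its Laurent series that contain a negative power of at least one of $z_1,\dots,z_l$. This preserves (a)--(c), and the holomorphic differences in (b) become zero.

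\begin{lemma}\label{lem:alg}
With this normalization, each $\varphi_j$ is algebraic over $\Qb(\uz)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

We use the coordinates $w_i=-\log z_i$ for $i\le l$ and $w_i=z_i$ for $i>l$. Let $\ux(\uw)$ be the corresponding point of $\cU$. For a direction $\bm{\vartheta}\in\R^l$, define the convex set
\[
\cS(R,\delta,\eta)=\{\uw:\ \re w_i>R,\ |\im w_i-\vartheta_i|<\delta\ \ (i\le l);\ \ |w_i-a_i|<\eta\ \ (i>l)\}.
\]
A \emph{chart} consists of these coordinates and the two sets
\[
\cS=\cS(R,4\delta,2\eta),\qquad\cS_0=\cS(R+1,\delta,\eta).
\]
Here $R\ge0$ is large, and $\delta,\eta$ are small positive rationals, so that \eqref{eq:fund} is valid on $\cS$.

The system becomes $\partial\uf/\partial w_i=\uB_i\uf$. The entries of $\uB_i$ are algebraic over $\Qb(\uz)$, and they become holomorphic near $(\mb{0},\mb{a})$ after multiplication by a power of $z_1\cdots z_l$. Thus, on $\cS$,
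\begin{equation}\label{eq:moderate}
\|\uG\|,\ \|\uG^{-1}\|,\ \|\uB_i\|,\ |\varphi_j|,\ |\partial\varphi_j/\partial w_i|\ \le\ Ce^{C\|\uw\|}.
\end{equation}

\section{Stabile Subsystems by Gauge Transformations}\label{sec:stabile}

\subsection{Paths That Control Every Solution}

Put $\psi_{ij}=\varphi_i-\varphi_j$. If $\psi_{ij}\ne0$, then by Theorem~\ref{th:KM}(b)
\begin{equation}\label{eq:psi}
\psi_{ij}=\exp(\um\cdot\uw+h(\uz)),
\end{equation}
with $h$ holomorphic near $(\mb{0},\mb{a})$ and $\um$ padded with zeros. Let $\beta_{ij}=\um\cdot\bm{\vartheta}+\im h(\mb{0},\mb{a})$.

\begin{definition}
We write $i\preceq j$ if $\psi_{ij}=0$ or $\cos\beta_{ij}<0$.

Let $\mb{1}\in\R^k$ have $l$ ones followed by zeros. The \emph{trident} of length $T$ at $\uu\in\cS_0$ consists of three polygonal paths, or \emph{prongs},
\begin{equation}\label{eq:trident}
\uu\ \longrightarrow\ \uu+2\ii\delta s\mb{1}\ \longrightarrow\ \uu+2\ii\delta s\mb{1}+T\mb{1},\qquad s\in\{-1,0,1\}.
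\end{equation}
\end{definition}

All tridents lie in $\cS(R+1,3\delta,\eta)$. The polydisc of radius $\varrho=\min(1,\delta,\eta)$ about any point of this set lies in $\cS$.

\begin{lemma}\label{lem:paths}
The numbers $R,\delta,\eta$ can be chosen so that the following holds for any fixed $\uw^0\in\cS_0$.
\begin{enumerate}
\item[(a)] If $i\preceq j$, then $\re\psi_{ij}\le0$ on $\cS$. Moreover,
\[
\re\psi_{ij}(\uw)\le\re\psi_{ij}(\uu)+C
\]
for every $\uw\in\cS_0$ and every $\uu$ on the segment $[\uw^0,\uw]$.
\item[(b)] If $i\not\preceq j$, there is an $s$ with the following property. Along prong $s$ of every trident, $\re\psi_{ij}$ is nondecreasing and increases in total by at least $(e^T-1)/C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:paths}.
\end{IEEEproof}

Part (a) holds even when the coordinates of $\uz$ have very different sizes. Part (b) includes the Stokes directions $\cos\beta_{ij}=0$, which are the reason for the two outer prongs. From now on, all charts satisfy Lemma~\ref{lem:paths}.

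\subsection{A Finite Decomposition of the Target}

\begin{lemma}\label{lem:atlas}
The set $\Omega$ is a finite union of connected semialgebraic \emph{pieces}. Each piece has a chart, a continuous map $\ux\mapsto\uw(\ux)\in\cS_0$, and a constant vector $\mb{c}$, such that:
\begin{enumerate}
\item[(a)] $\ux(\uw(\ux))=\ux$, the corresponding map $\uz(\ux)$ is semialgebraic, and $\uw(\ux)$ stays at a fixed positive distance from the boundary of $\cS_0$;
\item[(b)] $\|\uw(\ux)\|=O(L)$ for every input point of bit length $L$;
\item[(c)] $\uf(\ux)$ is the value of $\uG e^{\bm{\Phi}}\mb{c}$ at $\uw(\ux)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:atlas}.
\end{IEEEproof}

Fix a piece and a point $\uw^0\in\cS_0\cap\Q(\ii)^k$. We write $\uf(\uw)=\uG e^{\bm{\Phi}}\mb{c}$ on all of $\cS$. With $\mb{g}_j$ the $j$th column of $\uG$, define
\[
\cJ=\{j:c_j\neq0\},\qquad\uf_j=c_je^{\varphi_j}\mb{g}_j,\qquad E(\uw)=\max_{j\in\cJ}|e^{\varphi_j(\uw)}|.
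\]
Applying $\uG^{-1}$ to $\uf$ and using \eqref{eq:moderate} gives
\begin{equation}\label{eq:envelope}
E(\uw)\le Ce^{C\|\uw\|}\|\uf(\uw)\|.
\end{equation}

\begin{theorem}\label{th:stabile}
On each piece, $\uf=\sum_{j\in\cJ}\uf_j$ and $\|\uf_j\|\le Ce^{C\|\uw\|}\|\uf\|$.

For $j\in\cJ$, let $\mathcal{V}_j$ be the space of solutions $\mb{y}$ on $\cS$ for which $e^{-\varphi_j}\mb{y}$ grows at most exponentially in $\|\uw\|$. Then $\uf_j\in\mathcal{V}_j$ and $\dim\mathcal{V}_j=\#\{i:i\preceq j\}$. For all $\mb{y}\in\mathcal{V}_j$, $\uw\in\cS_0$, and $\uu\in[\uw^0,\uw]$,
\begin{equation}\label{eq:stabile}
\frac{\|\mb{y}(\uw)\|}{\|\uf_j(\uw)\|}\le Ce^{C\|\uw\|}\,\frac{\|\mb{y}(\uu)\|}{\|\uf_j(\uu)\|}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first statement follows from \eqref{eq:moderate} and \eqref{eq:envelope}. If $\mb{y}=\uG e^{\bm{\Phi}}\mb{c}'$, then $\uG^{-1}e^{-\varphi_j}\mb{y}$ has components $c_i'e^{\psi_{ij}}$. By Lemma~\ref{lem:paths}, $e^{\psi_{ij}}$ is bounded if $i\preceq j$, and otherwise grows doubly exponentially along a prong. Hence $\mb{y}\in\mathcal{V}_j$ exactly when $c_i'=0$ for all $i\not\preceq j$. Lemma~\ref{lem:paths}(a), applied to each remaining component, and \eqref{eq:moderate} then give \eqref{eq:stabile}.
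\end{IEEEproof}

Thus, within $\mathcal{V}_j$, a relative error made anywhere on the segment is amplified by at most $2^{O(L)}$. In this sense the subsystem is stabile up to a polynomial factor.

\section{Stabilized HGM}\label{sec:hgm}

The algorithm uses only the scalar gauge transformations $e^{\varphi_j}$, which are explicit by Lemma~\ref{lem:alg}. After such a transformation, the term $\uf_j$ becomes $c_j\mb{g}_j$, which is of moderate size on the complex domain $\cS$. It can therefore be approximated by polynomials of low degree. The tridents force the approximation to stay close to $\mathcal{V}_j$.

\subsection{Procedure}

For sufficiently large constants $C_0$ and $C_1$, set
\[
N=b+\lceil C_0(L+\log b)\rceil,\qquad\varepsilon=2^{-N},\qquad T=\lceil\log N\rceil+C_1 ,
\]
with $C_1$ an integer. We write $A\lesssim A'$ if $A\le C2^{CL}N^CA'$, with $C$ independent of $C_0$. The symbol $O^*(\varepsilon)$ denotes a quantity whose norm is $\lesssim\varepsilon$.

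\begin{enumerate}
\item Find a piece that contains $\ux$, and a point $\uw\in\Q(\ii)^k$ within $\varepsilon$ of $\uw(\ux)$.

\item From an approximation of the initial vector with error at most $\varepsilon$, compute $\widetilde\uf=\uf(\uw^0)+O(\varepsilon)$ by Taylor's method along a fixed path. Also compute $\gamma_j=e^{\varphi_j(\uw^0)}+O(\varepsilon)$ for $j\in\cJ$.

\item Form the abstract tree that consists of the segment $[\uw^0,\uw]$ and the tridents of length $T$ at its two ends. Divide it into $O(N)$ edges
\[
\uu_e+\tau\uv_e,\qquad0\le\tau\le1,\qquad\|\uv_e\|\le\varrho/3 .
\]
On edge $e$, the gauge transformation $e^{\varphi_j}$ yields the LODE $\up'=\uB_{e,j}(\tau)\up$, where
\begin{equation}\label{eq:gauged}
\uB_{e,j}(\tau)=\sum_{i=1}^kv_{e,i}\Big(\uB_i-\frac{\partial\varphi_j}{\partial w_i}\mb{I}\Big)(\uu_e+\tau\uv_e).
\end{equation}
Compute a polynomial $\widetilde\uB_{e,j}$ of degree less than $N$ that equals $\uB_{e,j}+O^*(\varepsilon)$ for $|\tau|\le1$.

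\item For each $j\in\cJ$, let $\up_j$ be a $\C^r$-valued function on the tree, given on edge $e$ by a polynomial $\up_{e,j}(\tau)$ of degree less than $N$. Minimize
\begin{align}
\mathcal{Q}={}&\sum_{e,j}\Big(\big|\up_{e,j}'-\widetilde\uB_{e,j}\up_{e,j}\big|^2+\varepsilon^2|\up_{e,j}|^2\Big)\nonumber\\
&+\sum_j\sum\|\text{jump of }\up_j\|^2+\Big\|\sum_j\gamma_j\up_j(\uw^0)-\widetilde\uf\Big\|^2.\label{eq:Q}
\end{align}
Here $|\cdot|$ is the Euclidean norm of the coefficients of a polynomial. There is one jump for each pair of edges that meet at a vertex. The values at $\uw^0$ and $\uw$ are taken from the segment.

\item Output $\sum_{j\in\cJ}e^{\varphi_j(\uw)}\up_j(\uw)$ in the form $e^\sigma\uv$, with the largest exponential factored out.
\end{enumerate}

No values are prescribed at the tips of the tridents. The procedure uses no asymptotic series, and it uses $\mb{c}$ only through the index set $\cJ$.

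\subsection{Accuracy and Cost}

\begin{theorem}\label{th:main}
Fix an integrable system \eqref{eq:pfaff} over $\Qb$, a connected semialgebraic set $\Omega\subset\cU$, and a nonzero branch $\uf$ on $\Omega$. There is a deterministic algorithm with the following property. Its input consists of a point $\ux\in\Omega\cap\Q(\ii)^k$ of bit length $L$, an integer $b\ge2$, and any $N$-bit approximation of the initial vector, where $N=b+O(L+\log b)$. It returns $\sigma$ and $\uv$ satisfying \eqref{eq:goal} in $O((L+b)^6)$ bit operations.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}\label{rem:advice}
The program contains finitely many data that depend on $\uf$: the pieces, the charts, the constants, and the sets $\cJ$. We do not give a procedure that finds them.

Some dependence on the target is unavoidable. A polynomial number of initial bits cannot distinguish $\operatorname{Ai}$ from $\operatorname{Ai}+\epsilon\operatorname{Bi}$ for a suitable $\epsilon=2^{-\operatorname{poly}(L)}$, although their values at a large $L$-bit integer differ greatly. If only a superset of $\cJ$ is known, the proof still gives error at most $2^{-b}E(\uw)$, with $E$ defined by that superset.
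\end{remark}

\begin{remark}
The factors $\exp(-x+2\sqrt{x\lambda})$ and $\exp(\lambda)$, chosen heuristically in \cite{dots} for $x<\lambda$ and $x\ge\lambda$, play the role of our $e^{\varphi_j}$. Lemmas~\ref{lem:alg} and~\ref{lem:atlas} show that finitely many such regions and algebraic exponents always suffice.
\end{remark}

\section{Applications to Holonomic Functions and MIMO MRC}\label{sec:app}

\subsection{Scalar Functions and Integrals}

A function is \emph{holonomic over $\Qb$} if it satisfies, in each variable, a nonzero LODE with coefficients in $\Qb[\ux]$. By its \emph{initial values} we mean a suitable finite list of its derivatives at one fixed point. The next statement does not exclude the singular points of any Pfaffian system.

\begin{corollary}\label{cor:scalar}
Fix a function $F$ that is holomorphic on a connected open semialgebraic set $\Omega\subset\C^k$ and holonomic over $\Qb$. Let $\ux\in\Q(\ii)^k$ and a rational $\rho\in(0,1]$ have total bit length $L$. Suppose that the closed polydisc $\Delta$ of radius $\rho$ about $\ux$ lies in $\Omega$. Given $O(L+b)$ bits of the initial values, $F(\ux)$ can be computed, in the form $e^\sigma v$, with error at most
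\[
2^{-b}\max_\Delta|F|
\]
in $O((L+b)^6)$ bit operations.
\end{corollary}
\begin{IEEEproof}
Assume $F\ne0$. The derivatives of $F$ span a finite-dimensional vector space over $\Qb(\ux)$. A basis of derivatives that includes $F$ forms a vector $\uf$ satisfying an integrable system \eqref{eq:pfaff}, and $\Omega\cap\cU$ is connected.

Let $M=\max_\Delta|F|$. A grid of $(\deg q+1)^k$ points contains a point where $q\neq0$. So we can find $\ux'\in\cU$ with $O(L+b)$ bits within distance $2^{-b-C}\rho$ of $\ux$. Cauchy's estimates give
\[
|F(\ux')-F(\ux)|\le2^{-b-1}M,\qquad\|\uf(\ux')\|\le C\rho^{-C}M.
\]
Apply Theorem~\ref{th:main} at $\ux'$ with $b+O(L)$ in place of $b$.
\end{IEEEproof}

Taking $\rho=2^{-b}$ is allowed. The error is therefore small relative to the local size of $F$, also in regions where $F$ is exponentially small through cancellation.

\begin{corollary}\label{cor:integral}
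Fix a compact set $\cB\subset\R^d$ with nonempty interior, defined by polynomial inequalities over $\Q$, and polynomials $p_1,\dots,p_k$ over $\Q$. Let
\[
Z(\uth)=\int_\cB\exp\Big(\sum_i\theta_ip_i(\ut)\Big)\,\mathrm{d}\ut .
\]
Given $O(L+b)$ bits of the initial values, $Z(\uth)$ can be computed at any $L$-bit point $\uth\in\Q(\ii)^k$ with error at most $2^{-b}Z(\re\uth)$, in $O((L+b)^6)$ bit operations.
\end{corollary}
\begin{IEEEproof}
The function $Z$ is entire, and it is holonomic over $\Q$ by \cite{oaku}. On the unit polydisc about $\uth$, we have $|Z|\le CZ(\re\uth)$. Apply Corollary~\ref{cor:scalar}.
\end{IEEEproof}

For real $\uth$, this gives the normalizing constant of an exponential family to relative accuracy. For imaginary $\uth$, it gives an oscillatory integral to absolute accuracy, with no condition on the stationary points.

\subsection{MRC Outage Probability Under Correlated Rician Fading}

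For an $N_{\mathrm R}\times N_{\mathrm T}$ channel matrix $\uH$, the MRC outage probability is $\Pr(\|\uH\|^2\le x)$. Here $\|\uH\|^2$ is the largest eigenvalue of $\uH^{\sf H}\uH$, and $x$ is the ratio of the threshold and transmit signal-to-noise ratios. The determinantal formula of \cite{kang}, used in \cite{dots}, requires uncorrelated fading. Series for some correlated cases with rank-one mean appear in \cite{dm}.

\begin{theorem}\label{th:mrc}
Fix $N_{\mathrm R}$ and $N_{\mathrm T}$. Let the real and imaginary parts of $\uH$ be jointly Gaussian, with a rational mean and a rational positive definite covariance matrix. Let these data and a rational $x>0$ have total bit length $L$. Then
\[
\log\Pr(\|\uH\|^2\le x)\qquad\text{and}\qquad\log\Pr(\|\uH\|^2>x)
\]
can be computed with absolute error $2^{-b}$ in time polynomial in $L+b$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mrc}.
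\end{IEEEproof}

The mean may have any rank, and eigenvalues may be repeated. The $K$-factor and the threshold enter the cost only through their numbers of digits.

\section{Summary and Conclusions}

For a fixed branch of a Pfaffian system over $\Qb$, the absence of a stabile LODE does not prevent accurate evaluation, and large arguments do not prevent fast evaluation. Finitely many exponential gauge transformations and a least-squares problem on a tree yield normwise relative accuracy in polynomial time, from one initial vector.

The result concerns asymptotic cost, and we report no implementation. Quantities that change the system itself, such as antenna numbers, are held fixed. The finite data in Remark~\ref{rem:advice} are shown only to exist. Constructing them for specific families is the remaining step toward practical use.

\appendices

\section{Proofs Required in Sections~\ref{sec:normal} and~\ref{sec:stabile}}

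\subsection{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

For $i\le l$, let $\Pi_i$ keep the terms of a Laurent series that have a negative power of $z_i$. Write $\uz=(z_1,\uz')$. Let $\mathbb{K}$ be the fraction field of the formal power series in $\uz'$ at the center, and let $\mathbb{K}_0$ be the algebraic closure of $\Qb(\uz')$ in $\mathbb{K}$.

By the Newton--Puiseux theorem, an element of $\mathbb{K}((z_1))$ that is algebraic over $\Qb(\uz)$ has all its coefficients in $\mathbb{K}_0$. This has two consequences. First, $\Pi_1$ preserves algebraicity over $\Qb(\uz)$. Second, the LODE in $z_1$ is defined over $\mathbb{K}_0((z_1))$.

Theorem~\ref{th:KM}(a) gives a Levelt--Turrittin decomposition of this LODE over $\mathbb{K}((z_1))$, with exponential parts $\Pi_1\varphi_j$. Such a decomposition also exists after a ramification and an algebraic extension of $\mathbb{K}_0$, and its exponential parts are unique \cite{levelt}. Hence the finitely many coefficients of $\Pi_1\varphi_j$ are algebraic over $\Qb(\uz')$.

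The same argument applies to each $\Pi_i$. The polar part of $\varphi_j$ is
\[
\Big(1-\prod_{i\le l}(1-\Pi_i)\Big)\varphi_j .
\]
This is a signed sum of terms $\Pi_{i_1}\cdots\Pi_{i_n}\varphi_j$ with $n\ge1$, and each of them is algebraic.

\subsection{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

The case $\psi_{ij}=0$ is trivial. There are finitely many other pairs. For such a pair, drop the subscripts, use \eqref{eq:psi}, and put $|\um|=\sum m_i\ge1$.

Choose $\delta$ so small that, for every pair, $5\delta|\um|\le1$, and the cosine has no zero within distance $5\delta|\um|$ of $\beta$ whenever $\cos\beta\ne0$. Then choose $R$ large and $\eta$ small so that, on $\cS$,
\[
|h(\uz)-h(\mb{0},\mb{a})|\le\delta/2,\qquad\Big|\sum_{i\le l}z_i\,\partial h/\partial z_i\Big|\le\delta/8 .
\]
Let $\dot\psi$ be the derivative in the direction $\mb{1}$. We have
\[
\dot\psi=\psi\cdot\Big(|\um|-\sum_{i\le l}z_i\,\partial h/\partial z_i\Big),
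\]
and the second factor has modulus at least $1/2$ and argument at most $\delta/4$ in absolute value. Hence $|\dot\psi|\ge|\psi|/2$. Also, both $\arg\psi$ and $\arg\dot\psi$ lie within $3\delta/4$ of
\begin{equation}\label{eq:arg}
\beta+\sum_{i\le l}m_i(\im w_i-\vartheta_i).
\end{equation}
In particular, they lie within $5\delta|\um|$ of $\beta$.

\subsubsection{Part (b)}
At distance $t$ along the last leg of a prong, in the parameter of \eqref{eq:trident}, formula \eqref{eq:psi} gives $|\psi|\ge e^t/C$. So it suffices to show that $\re\psi$ is nondecreasing on the first leg and that $\cos\arg\dot\psi\ge1/C$ on the last leg.

If $\cos\beta>0$, take $s=0$. The first leg is a point, and the bound on the cosine holds throughout $\cS$.

If $\cos\beta=0$, take $s=-\sin\beta$. On the first leg, the derivative of $\re\psi$ is a positive multiple of $\re(\ii s\dot\psi)=\sin\beta\,\im\dot\psi$. This is positive because $|\arg\dot\psi-\beta|\le1$. On the last leg, $s(\im w_i-\vartheta_i)\ge\delta$ for all $i\le l$. By \eqref{eq:arg}, $\arg\dot\psi=\beta+s\alpha$ with $\delta/4\le\alpha\le1$. Therefore
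\[
\cos\arg\dot\psi=\sin\alpha\ge\sin(\delta/4).
\]

\subsubsection{Part (a)}
Now $\cos\beta<0$, so $\cos\arg\psi\le-1/C$ on $\cS$. Thus $\re\psi<0$, and
\[
\log(-\re\psi)=\um\cdot\re\uw+\Xi,\qquad\Xi=\re h+\log\big(-\cos(\um\cdot\im\uw+\im h)\big).
\]
The function $\Xi$ is Lipschitz in $\uz$ and $\im w_1,\dots,\im w_l$.

Let $\uu=\uw+t(\uw^0-\uw)$ with $0\le t\le1$. We claim that these variables change by at most $Ct$ between $\uw$ and $\uu$. This is clear for the imaginary parts and for $z_i$ with $i>l$. For $i\le l$, it remains to consider
\[
|z_i(\uu)|=e^{-\re w_i}e^{td_i},\qquad d_i=\re(w_i-w_i^0).
\]
If $d_i\ge0$, this is an increasing convex function of $t$ with values in $[0,1]$, so it changes by at most $t$. If $d_i<0$, then $|d_i|\le\re w_i^0$, and it changes by at most $t\re w_i^0$. This proves the claim.

Consequently, for a constant $C_2$,
\[
\log(-\re\psi(\uu))-\log(-\re\psi(\uw))\le t\big(C_2-\um\cdot\re(\uw-\uw^0)\big).
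\]
If $\um\cdot\re(\uw-\uw^0)\ge C_2$, it follows that $\re\psi(\uw)\le\re\psi(\uu)$. Otherwise, $\um\cdot\re\uu$ is bounded above by a constant on the whole segment, and $|\psi|\le C$ there. Part (a) holds in both cases.

\subsection{Proof of Lemma~\ref{lem:atlas}}\label{app:atlas}

The real oriented blow-up of $X(\C)$ along the components of $D$ is compact. Each of its points is a point of $X$ together with a direction of approach, and so it has a chart. Choose a neighborhood of that point whose part outside $D$ is semialgebraic in $\uz$ and stays at a positive distance from the boundary of $\cS_0$. Finitely many of these neighborhoods cover the blow-up. Since $\pi$ is surjective, their images cover $\cU$.

By semialgebraic choice and cylindrical decomposition \cite{bpr}, $\Omega$ splits into finitely many connected semialgebraic pieces. On each piece, a preimage $\uz(\ux)$ in one of these neighborhoods can be chosen as a continuous semialgebraic function. This gives (a).

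The vector $e^{-\bm{\Phi}}\uG^{-1}\uf(\ux)$, with the matrices evaluated at $\uw(\ux)$, is locally constant on the piece. It is therefore constant, which gives (c).

For $i\le l$, the number $|z_i(\ux)|^2$ is a nonzero value of a fixed semialgebraic function at an $L$-bit point. It is thus a root of a nonzero integer polynomial of bounded degree whose coefficients are at most $2^{O(L)}$. Hence $|z_i(\ux)|\ge2^{-O(L)}$, which gives (b).

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Every point $\uu_e+\tau\uv_e$ with $|\tau|\le2$ lies in $\cS$ and has norm $O(L+\log N)$. By \eqref{eq:moderate}, $\uG$, $\uG^{-1}$, and $\uB_{e,j}$ all have norm $\lesssim1$ at these points. Choose $C_1$ so that the total increase in Lemma~\ref{lem:paths}(b) is at least $N$.

\subsection{The Minimizer Is Bounded and Has Small Residuals}

For $j\in\cJ$, the function $c_j\mb{g}_j$ solves the gauged LODE \eqref{eq:gauged} on every edge, and
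\[
\sum_{j\in\cJ}e^{\varphi_j(\uw^0)}c_j\mb{g}_j(\uw^0)=\uf(\uw^0).
\]
On each edge, take its Taylor polynomial of degree $N-1$ in $\tau$. Cauchy's estimate on $|\tau|\le2$ shows that the truncation error and its derivative are $O^*(\varepsilon)$ for $|\tau|\le1$. The coefficient norm of a polynomial is at most its maximum on the unit circle. Hence these Taylor polynomials give $\mathcal{Q}\lesssim\varepsilon^2$.

The minimizer satisfies the same bound, and so does any choice of coefficients within $O(\varepsilon)$ of it. The regularization term in \eqref{eq:Q} then gives $\|\up_j\|\lesssim1$ on the tree. The other terms give
\begin{equation}\label{eq:resid}
\up_{e,j}'-\uB_{e,j}\up_{e,j}=O^*(\varepsilon),\qquad\text{every jump of }\up_j=O^*(\varepsilon),
\end{equation}
and
\begin{equation}\label{eq:match}
\sum_{j\in\cJ}e^{\varphi_j(\uw^0)}\up_j(\uw^0)=\uf(\uw^0)+O^*(\varepsilon).
\end{equation}

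\subsection{The Output Has Small Relative Error}

Let $\chi_{ij}$ be the $i$th component of $\uG^{-1}\up_j$. Then $|\chi_{ij}|\lesssim1$. Since $\uG e^{\bm{\Phi}}$ is a fundamental matrix, \eqref{eq:resid} shows that on each edge
\[
\chi_{ij}'=\psi_{ij}'\chi_{ij}+O^*(\varepsilon),
\]
and that the jumps of $\chi_{ij}$ are $O^*(\varepsilon)$. Integrate $e^{-\psi_{ij}}\chi_{ij}$ along the path in the tree from $\uu$ to $\uu'$. This path has $O(N)$ edges, so
\begin{equation}\label{eq:duhamel}
\Big|\chi_{ij}(\uu')-e^{\psi_{ij}(\uu')-\psi_{ij}(\uu)}\chi_{ij}(\uu)\Big|
\lesssim\varepsilon\max_{\uv\text{ on the path}}e^{\re(\psi_{ij}(\uu')-\psi_{ij}(\uv))}.
\end{equation}

Suppose that $i\not\preceq j$. Let $\uu'$ be $\uw^0$ or $\uw$, and let $\uu$ be the tip of the prong at $\uu'$ given by Lemma~\ref{lem:paths}(b). The maximum in \eqref{eq:duhamel} is then one, and the exponential on the left has modulus at most $e^{-N}$. Therefore
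\begin{equation}\label{eq:bad}
\chi_{ij}(\uw^0)=O^*(\varepsilon),\qquad\chi_{ij}(\uw)=O^*(\varepsilon)\qquad(i\not\preceq j).
\end{equation}

Suppose that $i\preceq j$. Take $\uu=\uw^0$ and $\uu'=\uw$. By Lemma~\ref{lem:paths}(a), the maximum in \eqref{eq:duhamel} is at most $C$. Therefore
\begin{equation}\label{eq:good}
\chi_{ij}(\uw)=e^{\psi_{ij}(\uw)-\psi_{ij}(\uw^0)}\chi_{ij}(\uw^0)+O^*(\varepsilon)\qquad(i\preceq j).
\end{equation}

Define
\[
\widehat c_i=\sum_{j\in\cJ,\ i\preceq j}e^{-\psi_{ij}(\uw^0)}\chi_{ij}(\uw^0).
\]
The point $\uw^0$ is fixed, so \eqref{eq:match} and \eqref{eq:bad} give $\widehat c_i=c_i+O^*(\varepsilon)$. Multiplying \eqref{eq:bad} and \eqref{eq:good} by $e^{\varphi_j(\uw)}$ and summing over $j\in\cJ$ gives
\begin{equation}\label{eq:sum}
\sum_{j\in\cJ}e^{\varphi_j(\uw)}\chi_{ij}(\uw)=\widehat c_ie^{\varphi_i(\uw)}+O^*(\varepsilon)E(\uw).
\end{equation}

We now replace $\widehat c_i$ by $c_i$ in \eqref{eq:sum}. There are two cases.
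\begin{itemize}
\item Some $j\in\cJ$ satisfies $i\preceq j$. Then $|e^{\varphi_i(\uw)}|\le E(\uw)$ by Lemma~\ref{lem:paths}(a), so the replacement costs $O^*(\varepsilon)E(\uw)$.
\item No $j\in\cJ$ satisfies $i\preceq j$. Then the sum defining $\widehat c_i$ is empty. Moreover $i\notin\cJ$, because $i\preceq i$. Hence $\widehat c_i=c_i=0$ \emph{exactly}, however large $e^{\varphi_i(\uw)}$ is.
\end{itemize}
Multiplying the resulting vector identity by $\uG(\uw)$ and using \eqref{eq:envelope}, we obtain
\[
\Big\|\sum_{j\in\cJ}e^{\varphi_j(\uw)}\up_j(\uw)-\uf(\uw)\Big\|\lesssim\varepsilon E(\uw)\lesssim\varepsilon\|\uf(\uw)\|.
\]

Since $\|\uB_i\|\lesssim1$, Gr\"onwall's inequality shows that replacing $\uw(\ux)$ by $\uw$ changes $\uf$ by a relative amount $O^*(\varepsilon)$.

In Step 5, compute every $\varphi_j(\uw)$ with absolute error $\varepsilon$, and let $\sigma$ be an approximation with largest real part. Compute each $e^{\varphi_j(\uw)-\sigma}$ with absolute error $O(\varepsilon)$, using zero when the real part of the exponent is below $-N$. This adds an error $O^*(\varepsilon)E(\uw)$.

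The total relative error is thus at most $C2^{CL}N^C2^{-N}$. For a sufficiently large $C_0$, this is at most $2^{-b}$.

\subsection{Bit Complexity}

We work with $O(N)$-bit numbers, so that an arithmetic operation costs $O(N^2)$. Membership in a piece is decided by a fixed number of polynomial sign tests.

A fixed real semialgebraic function can be evaluated at a rational point by $O(N)$ bisection steps, each of which tests a fixed quantifier-free formula. This applies to the real and imaginary parts of $\uz(\ux)$. By Lemma~\ref{lem:alg}, it also applies to $\varphi_j$, its derivatives, and $\uB_i$, regarded as functions of $\uz$. Their derivatives are $\lesssim1$ at the points used, so $O(N)$-bit approximations of $\uz$ suffice. Exponentials and logarithms cost $O(N^3)$ by series. Each function value therefore costs $O(N^3)$.

In Step 2, $\uf(\uw^0)$ is a fixed continuation matrix times the initial vector. The path can be taken polygonal, and a fixed number of Taylor steps of order $O(N)$ computes this matrix in $O(N^4)$ bit operations.

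In Step 3, interpolate $\uB_{e,j}$ at the $N$th roots of unity. The bound on $|\tau|\le2$ makes the interpolation error $O^*(\varepsilon)$. Over all edges, this costs $O(N^5)$.

Step 4 has $O(N^2)$ unknowns. Order the edges by their distance from $\uw^0$ in the tree. Since the tree has a bounded number of leaves, the normal equations have bandwidth $O(N)$. Their matrix is Hermitian, and its eigenvalues lie between $\varepsilon^2$ and $2^{O(N)}$. Banded Cholesky factorization with $O(N)$-bit arithmetic therefore finds the minimizer to within $\varepsilon$ \cite{higham}. Forming and solving the equations takes $O(N^4)$ arithmetic operations, hence $O(N^6)$ bit operations. As $N=O(L+b)$, the theorem follows.

\section{Proof of Theorem~\ref{th:mrc}}\label{app:mrc}

Identify $\uH$ with a vector in $\R^d$, $d=2N_{\mathrm R}N_{\mathrm T}$. Let its mean be $\bm{\mu}$ and its inverse covariance be $\mb{Q}$. Let $\cB$ be the unit ball of the spectral norm, which is defined by polynomial inequalities over $\Q$. For $\mathcal{A}=\cB$ or $\mathcal{A}=\R^d\setminus\cB$, define
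\[
Z_{\mathcal{A}}(\mb{S},\uv)=\int_{\mathcal{A}}\exp\big(-\tfrac12\ut^{\sf T}\mb{S}\ut+\uv^{\sf T}\ut\big)\,\mathrm{d}\ut .
\]
This function is holomorphic on the convex semialgebraic set where $\mb{S}$ is complex symmetric and $\re\mb{S}$ is positive definite. The two probabilities equal
\begin{equation}\label{eq:prob}
\Big(\frac{x}{2\pi}\Big)^{d/2}(\det\mb{Q})^{1/2}\,e^{-\bm{\mu}^{\sf T}\mb{Q}\bm{\mu}/2}\,Z_{\mathcal{A}}(\uth),\qquad\uth=(x\mb{Q},\sqrt{x}\,\mb{Q}\bm{\mu}).
\end{equation}
The logarithm of the prefactor is computable in polynomial time.

The function $Z_\cB$ is holonomic over $\Q$ by \cite{oaku}. The sum of the two functions $Z_{\mathcal{A}}$ is
\[
(2\pi)^{d/2}(\det\mb{S})^{-1/2}\exp\big(\tfrac12\uv^{\sf T}\mb{S}^{-1}\uv\big),
\]
which satisfies first-order equations over $\Q$. Hence both are holonomic over $\Q$.

\subsection{Initial Values}
We need $n=O(L+b)$ bits of finitely many derivatives of $Z_\cB$ at a fixed point, which we may take in $\Q(\ii)^k$. Truncating the exponential reduces this to integrating polynomials of degree $O(n)$ over $\cB$.

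Use the singular value decomposition, and Hurwitz's angles for the two unitary factors \cite{df}. The integrand, including the Jacobian, becomes a polynomial of degree $O(n)$ in a fixed number of singular values, sines, and cosines. The domain becomes a box. Termwise integration takes time polynomial in $n$. The initial values for the complement of $\cB$ follow by subtraction from the elementary function above.

\subsection{Relative Accuracy}
At the real point $\uth$ in \eqref{eq:prob}, the eigenvalues of $\mb{S}$ lie between $2^{-O(L)}$ and $2^{O(L)}$, and $\|\uv\|\le2^{O(L)}$. Let $\ut$ be the Gaussian vector whose density on $\R^d$ is proportional to the integrand, and put $\xi=1+\|\ut\|^2$.

Since $\mathcal{A}$ contains a fixed ball, $\Pr(\ut\in\mathcal{A})\ge\exp(-2^{O(L)})$. For some $\alpha=2^{-O(L)}$, the Gaussian integral gives $\mathbb{E}\,e^{\alpha\xi}\le\exp(2^{O(L)})$. Hence
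\[
\mathbb{E}\{e^{\alpha\xi}\mid\ut\in\mathcal{A}\}\le\exp(2^{O(L)}).
\]
By Jensen's inequality, $\mathbb{E}\{e^{s\alpha\xi}\mid\ut\in\mathcal{A}\}\le2$ for some $s=2^{-O(L)}$ with $s\le1$.

Changing each coordinate of $\uth$ by at most $\rho$ changes the exponent of the integrand by at most $C\rho\xi$. So there is a radius $\rho=2^{-O(L)}$ for which the polydisc about $\uth$ lies in the domain and
\[
|Z_{\mathcal{A}}|\le2Z_{\mathcal{A}}(\uth)
\]
on it. By Cauchy's estimate, rounding $\uth$ to a rational point within $2^{-b-C}\rho$ changes $Z_{\mathcal{A}}$ by a relative amount at most $2^{-b-3}$. Apply Corollary~\ref{cor:scalar} at that point, with radius $\rho/2$ and $b+4$ bits. This gives $Z_{\mathcal{A}}(\uth)$ with relative error at most $2^{-b-2}$. Taking logarithms in \eqref{eq:prob} completes the proof.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{nakayama} H.~Nakayama, K.~Nishiyama, M.~Noro, K.~Ohara, T.~Sei, N.~Takayama, and A.~Takemura, ``Holonomic gradient descent and its application to the Fisher--Bingham integral,'' \emph{Adv. Appl. Math.}, vol.~47, pp.~639--658, 2011.
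\bibitem{hashiguchi} H.~Hashiguchi, Y.~Numata, N.~Takayama, and A.~Takemura, ``The holonomic gradient method for the distribution function of the largest root of a Wishart matrix,'' \emph{J. Multivariate Anal.}, vol.~117, pp.~296--312, 2013.
\bibitem{kang} M.~Kang and M.-S.~Alouini, ``Largest eigenvalue of complex Wishart matrices and performance analysis of MIMO MRC systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~21, pp.~418--426, 2003.
\bibitem{dots} F.~H.~Danufane, K.~Ohara, N.~Takayama, and C.~Siriteanu, ``Holonomic gradient method-based CDF evaluation for the largest eigenvalue of a complex noncentral Wishart matrix,'' arXiv:1707.02564.
\bibitem{tyz} N.~Takayama, T.~Yaguchi, and Y.~Zhang, ``Comparison of numerical solvers for differential equations for holonomic gradient method in statistics,'' arXiv:2111.10947, version of 2026.
\bibitem{olver} A.~B.~Olde Daalhuis and F.~W.~J.~Olver, ``On the asymptotic and numerical solution of linear ordinary differential equations,'' \emph{SIAM Rev.}, vol.~40, pp.~463--495, 1998.
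\bibitem{hu} T.~Hu and J.~Bremer, ``A frequency-independent solver for systems of first order linear ordinary differential equations,'' arXiv:2309.13848.
\bibitem{chudnovsky} D.~V.~Chudnovsky and G.~V.~Chudnovsky, ``Computer algebra in the service of mathematical physics and number theory,'' in \emph{Computers in Mathematics}. Dekker, 1990.
\bibitem{vdh99} J.~van der Hoeven, ``Fast evaluation of holonomic functions,'' \emph{Theoret. Comput. Sci.}, vol.~210, pp.~199--215, 1999.
\bibitem{vdh07} J.~van der Hoeven, ``Efficient accelero-summation of holonomic functions,'' \emph{J. Symbolic Comput.}, vol.~42, pp.~389--428, 2007.
\bibitem{vdh16} J.~van der Hoeven, ``Uniformly fast evaluation of holonomic functions,'' HAL preprint, 2016.
\bibitem{lmr} M.~Loday-Richaud, M.~Mezzarobba, and P.~Remy, ``Rigorous numerical computation of the Stokes multipliers for linear differential equations with single level one,'' arXiv:2601.04901.
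\bibitem{majima} H.~Majima, \emph{Asymptotic Analysis for Integrable Connections with Irregular Singular Points}, Lecture Notes in Math. 1075. Springer, 1984.
\bibitem{hien} M.~Hien, ``Periods for flat algebraic connections,'' \emph{Invent. Math.}, vol.~178, pp.~1--22, 2009.
\bibitem{ked2} K.~S.~Kedlaya, ``Good formal structures for flat meromorphic connections, II: Excellent schemes,'' \emph{J. Amer. Math. Soc.}, vol.~24, pp.~183--229, 2011.
\bibitem{ked3} K.~S.~Kedlaya, ``Good formal structures for flat meromorphic connections, III: Irregularity and turning loci,'' \emph{Publ. Res. Inst. Math. Sci.}, vol.~57, 2021.
\bibitem{mochizuki} T.~Mochizuki, \emph{Wild Harmonic Bundles and Wild Pure Twistor $D$-Modules}, Ast\'erisque 340, 2011.
\bibitem{sabbah} C.~Sabbah, \emph{Introduction to Stokes Structures}, Lecture Notes in Math. 2060. Springer, 2013.
\bibitem{oaku} T.~Oaku, ``Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities,'' \emph{J. Symbolic Comput.}, vol.~50, pp.~1--27, 2013.
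\bibitem{dm} P.~Dharmawansa and M.~R.~McKay, ``Extreme eigenvalue distributions of some complex correlated non-central Wishart and gamma-Wishart random matrices,'' \emph{J. Multivariate Anal.}, vol.~102, pp.~847--868, 2011.
\bibitem{levelt} A.~H.~M.~Levelt, ``Jordan decomposition for a class of singular differential operators,'' \emph{Ark. Mat.}, vol.~13, pp.~1--27, 1975.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{higham} N.~J.~Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{df} P.~Diaconis and P.~J.~Forrester, ``Hurwitz and the origins of random matrix theory in mathematics,'' \emph{Random Matrices Theory Appl.}, vol.~6, 2017.
\end{thebibliography}}

\end{document}
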